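# Codimension and the Rate of Convergence for Regression Coefficients in Event History Models

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a semi-Markov event history in which each log-intensity is the sum of a finite-dimensional term and an unknown $p$-smooth function of a $d$-dimensional time-dependent covariate. It is shown that the motion of this covariate makes the finite-dimensional term easier to estimate: the role of $d$ is taken over by the codimension $\kappa$ of the covariate path. With no smoothness required of the covariate distribution, root-$n$ estimation is possible if and only if $p\ge\kappa/2$, and efficient estimation is possible if $p>\kappa/2$. For sufficiently irregular paths, the minimax rate is $n^{-1/2}+n^{-2p/(2p+\kappa)}$ for every $p>0$. The theory is applied to fractional Brownian covariates of index $H$, for which $\kappa=(d-1/H)_+$. In particular, for a planar Brownian covariate any positive smoothness suffices for efficiency.

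*Key words:* curse of dimensionality, fractional Brownian motion, minimax rate, occupation time, semi-Markov process, semiparametric efficiency, time-dependent covariates

## 1. Introduction

Time-dependent covariates are usually regarded as a complication in event history analysis. Huang & Stone (1998) showed that they do no harm to rates of convergence. In a functional ANOVA model for the log-intensities of a semi-Markov process, maximum likelihood attains the same $L_2$ rate as with fixed covariates. Their conditions restrict the law of the covariate process only through its distribution at each single time. Moreover, their theorem 2.4 gives every ANOVA component the same bound, which is dictated by the interaction of highest order. This suggests a question. Can the way in which the covariates move improve the rate for an individual component?

Let $Y(t)\in\{1,\dots,K\}$ be the state of a subject at time $t\in[0,1]$. Let $U(t)$ be the time since the last transition before $t$, or since time zero if there has been none. Transitions from a state to itself are permitted. Let $(Z,X)$ be an external covariate process, right-continuous with left limits, where $X(t)\in\mathcal X=[0,1]^d$. Let $C\le1$ be a censoring time. Given $(Z,X,C,Y(0))$, a possible transition from $w$ to $y$ has log-intensity $\alpha_{wy}(U(t),Z(t),X(t))$, where

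$$\alpha_{wy}(u,z,x)=\theta_{wy}^{T}\phi(u,z)+f_{wy}(x).\tag{1.1}$$

Here $\phi$ is a known, bounded, $\mathbb R^q$-valued function. It may contain, for example, a dose and a spline basis in duration. The unknown function $f_{wy}$ contains the main effects of the coordinates of $x$ and all interactions among them. We observe $n$ independent, identically distributed subjects. The record of each consists of $C$ together with the covariates and the event history on $[0,C]$. The goal is to estimate $\theta_{wy}$.

Information about $\theta_{wy}$ that is not confounded with $f_{wy}$ comes from comparing subjects at nearly the same value of $x$. A fixed covariate falls in a given cube of side $h$ with probability of order $h^d$. A moving covariate visits the cube with probability of order $h^\kappa$, where $\kappa$ is the codimension of its path. We shall see that $\kappa$ replaces $d$ in the optimal rate. Thus covariate processes having the same distribution at every single time can lead to different rates.

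Efficient estimates in models related to (1.1) were obtained by Nielsen *et al.* (1998), Huang (1999) and van den Berg *et al.* (2021). Dabrowska & Ho (2006) treated a semiparametric modulated renewal process. To our knowledge, this literature does not use the motion of the covariates to weaken the smoothness requirements.

For regression with fixed covariates, much is known about low smoothness. Robins *et al.* (2008, 2009) found, for several related functionals, that root-$n$ estimation requires the smoothness indices of two nuisance functions to sum to at least $d/2$. This becomes $p\ge d/2$ when one of the functions is unrestricted. Liu *et al.* (2017) obtained efficiency without smoothness of the design density. The use of pairs of observations in very small cubes goes back at least to Robins *et al.* (2008); see also Shen *et al.* (2020). For variance estimation with a merely bounded design density, Aronow & Lopatto (2026) showed that the close-pair rate does not extend to smoothness above one; see also Dobriban *et al.* (2026). Our results differ in two respects. The threshold falls below $d/2$, and for irregular paths the close-pair rate holds at every smoothness.

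That irregular paths reduce the variance of occupation times is known from density estimation for continuous-time processes (Castellana & Leadbetter, 1986; Dalalyan & Reiß, 2007). In the present problem each subject has only a bounded expected number of events, and event counts enjoy no such reduction. Our estimating functions are therefore built from products of independent factors, at most one of which involves event counts.

The results are stated in section 2, and three lemmas are given in section 3. The upper bounds are proved in sections 4 and 5, and the lower bound in section 6. The conditions are verified for fractional Brownian motion in the appendix.

We write $a\lesssim b$ if $a/b$ is bounded by a constant depending only on $K,d,p,\kappa,\phi$ and the constant $M$ below, and $a\asymp b$ if also $b\lesssim a$. The $O$ and $O_P$ bounds are uniform over the distributions satisfying the stated conditions. For a vector $v$, set $v^{\otimes2}=vv^T$.

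## 2. Statement of results

### 2.1. Conditions

Fix a possible transition $(w,y)$ and write $\alpha,\theta,f$ for $\alpha_{wy},\theta_{wy},f_{wy}$. Let $N(t)$ count the observed transitions from $w$ to $y$, and set $R(t)=\operatorname{ind}(Y(t-)=w,\ t\le C)$. In integrals over time, functions of $(u,z,x)$ are evaluated at $(U(t),Z(t),X(t))$. Define the exposure measure and its norm by

$$\mu(a)=E\int_0^1R\,a\,dt,\qquad \|a\|^2=\mu(a^2).$$

Write $p=k+\beta$, where $k\ge0$ is an integer and $0<\beta\le1$. A function is *$p$-smooth with bound $M$* if its partial derivatives of order at most $k$ are bounded by $M$ and those of order $k$ are Hölder continuous with exponent $\beta$ and constant $M$.

**Condition 1**

(i) $P(Y(0)=w,\ C=1\mid Z,X)\ge1/M$;

(ii) *the measure $E\int_0^1\operatorname{ind}(X(t)\in\cdot)\,dt$ has a density on $\mathcal X$ lying between $1/M$ and $M$;*

(iii) *$\|b^T\phi-g\|\ge|b|/M$ for all $b\in\mathbb R^q$ and all square-integrable functions $g$ of $x$;*

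(iv) *every finite log-intensity has the form (1.1), with a coefficient vector of length at most $M$ and a function of $x$ that is $p$-smooth with bound $M$.*

Parts (i) and (ii) correspond to condition 1 of Huang & Stone (1998), and part (iii) identifies $\theta$.

For $1/h$ a positive integer, partition $\mathcal X$ into cubes $Q$ of side $h$, and set $T(Q)=\int_0^1\operatorname{ind}(X(t)\in Q)\,dt$. Let $0<\kappa\le d$. The next three conditions concern the law of $X$ alone and are to hold for all such $h$ and $Q$.

**Condition 2**

$E\,T(Q)^2\le Mh^{2d-\kappa}$.

**Condition 3**

$P(X(t)\in Q\text{ for some }t)\le Mh^{\kappa}$.

By the Cauchy–Schwarz inequality, conditions 1(ii) and 2 imply that $Q$ is visited with probability $\gtrsim h^\kappa$. When conditions 2 and 3 both hold, we call $\kappa$ the *codimension* of $X$. A covariate that does not move has codimension $d$.

Let $\Phi$ be the vector of an orthonormal basis of the polynomials of total degree at most $k$ on $[0,1]^d$, and let $m$ be its length. Let $\Phi_Q$ be its translated and rescaled version on $Q$, extended by zero. Thus $|\Phi_Q|\lesssim1$ and $h^{-d}\int\Phi_Q^{\otimes2}dx$ is the identity matrix.

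For $1/\delta$ a positive integer, call the intervals $I=(s,s+\delta]$, $s=0,\delta,\dots,1-\delta$, *windows*. A window $I$ *resolves* $Q$ if the smallest eigenvalue of $\int_I\Phi_Q(X(t))^{\otimes2}dt$ is at least $\delta/M$. A polynomial on $Q$ is then stably determined by its values along this one piece of path.

**Condition 4**

*There is a known $\delta=\delta(h)\le Mh^{d-\kappa}$ such that the expected number of windows resolving $Q$ is at least $h^d/(M\delta)$.*

### 2.2. Upper bounds

Set

$$r_n=n^{-1/2}+n^{-2p/(2p+\kappa)}.$$

Let $\pi(x)$ be the conditional mean of $\phi$ given $x$ under the measure $e^\alpha d\mu$, and set $J=\mu(e^\alpha(\phi-\pi)^{\otimes2})$. With $d\bar N=dN-Re^\alpha dt$, the score for $\theta$ is $\int\phi\,d\bar N$ and the scores for $f$ are $\int g(X)\,d\bar N$. Scores for the remaining parts of the model are orthogonal to these. Hence $J$ is the efficient information for $\theta$.

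**Theorem 2.1**

*Suppose conditions 1 and 2 hold and that $p\ge\kappa/2$ or $p\le1$. Then there is an estimate $\hat\theta_n$ such that $\hat\theta_n-\theta=O_P(r_n)$. If $p>\kappa/2$, then $\sqrt n(\hat\theta_n-\theta)\to N(0,J^{-1})$ in law under each fixed distribution satisfying these conditions.*

The restriction on $p$ can be removed for irregular paths.

**Theorem 2.2**

*Suppose conditions 1, 2 and 4 hold. Then, for every $p>0$, there is an estimate $\hat\theta_n$ such that $\hat\theta_n-\theta=O_P(r_n)$.*

The estimates depend on $p,\kappa,M$ and $\delta$, but do not otherwise use the distribution of the covariates or of the censoring time. The first uses covariate values only while the subject is at risk. The second also uses $C$ and the covariates up to the end of the window in which a transition occurs.

### 2.3. Lower bound

Let $\phi(u,z)=(z,\psi(u)^T)^T$ with $z\in[-1,1]$, where $\psi$ may be absent. Assume that, for some $c>0$ and all $b$ and $g$,

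$$E\int_0^1\{b^T\psi(t)-g(X(t))\}^2dt\ge c|b|^2.\tag{2.1}$$

This holds if the density of $X(t)$ is bounded away from zero uniformly in $t$ and no non-trivial linear combination of the entries of $\psi$ is almost everywhere constant.

**Theorem 2.3**

*Fix any law of $X$ satisfying conditions 1(ii) and 3 and (2.1). Let $\mathcal P$ consist of the distributions that satisfy condition 1 and under which $X$ has this law. If $M$ is sufficiently large, then there is a $c_1>0$ such that, for all $n$,*

$$\inf_{\hat\theta_n}\ \sup_{P\in\mathcal P}P(|\hat\theta_n-\theta|\ge c_1r_n)\ge\tfrac14 .$$

*Without condition 3, the same is true with $n^{-1/2}$ in place of $r_n$.*

Consequently, for every process of codimension $\kappa$, root-$n$ estimation is possible uniformly over $\mathcal P$ if and only if $p\ge\kappa/2$. Knowing the law of $X$ does not change this threshold.

### 2.4. Fractional Brownian covariates

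Let the $d$ coordinates of $W$ be independent fractional Brownian motions of index $H\in(0,1]$. Let $V_0$ be independent of $W$ and uniform on $[0,2]^d$. Obtain $X(t)$ by replacing each coordinate of $V_0+W(t)$ by its distance to $2\mathbb Z$. For $H=1/2$ this is stationary reflected Brownian motion, and for $H=1$ it is straight-line motion with reflection. Whatever the value of $H$, each $X(t)$ is uniform on $\mathcal X$.

**Proposition 2.1**

*If $Hd>1$, then for $M$ sufficiently large conditions 2 and 3 hold with $\kappa=d-1/H$, and so does condition 4 when $H<1$. If $Hd\le1$, then condition 2 holds for each $\kappa\in(0,d]$, with $M$ depending on $\kappa$.*

The three theorems now give the following result. (When $Hd\le1$, apply theorem 2.1 with any $\kappa<2p$.)

**Corollary 2.1**

*Let $X$ be as above with $H<1$, and let $\mathcal P$ be as in theorem 2.3. For every $p>0$, the minimax rate for $\theta$ over $\mathcal P$ is*

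$$n^{-1/2}+n^{-2p/\{2p+(d-1/H)_+\}},$$

*and efficient estimation is possible if $2p>d-1/H$.*

Thus the root-$n$ threshold is $d/2$ for fixed covariates, $(d-1)/2$ for straight-line motion, and $(d-2)_+/2$ for Brownian motion.

*Example (unrestricted dependence on duration).* In survival and competing risk models, $U(t)=t$ while the subject is at risk. Adjoining $t$ to $X(t)$ gives the model $\alpha=\theta z+f(t,x)$, which includes a non-parametric baseline and all its interactions with $x$. It is shown in the appendix that $(t,X(t))$ has codimension $d+1-1/H$ when $Hd>1$. In that case root-$n$ estimation is possible exactly when $2p\ge d+1-1/H$.

Two questions are left open. If $1<p<\kappa/2$ and condition 4 fails, as it does for straight-line motion, we prove only the lower bound. Also, the proof of theorem 2.3 uses a rapidly varying $Z$. If $Z$ is restricted further, for example to be constant in time, then the upper bounds remain valid but are not claimed to be sharp.

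## 3. Preliminaries

Conditions 1 and 2 are assumed in sections 3–5. Set $h=1/\lceil n^{2/(2p+\kappa)}\rceil$, so that

$$h^{2p}\asymp n^{-2}h^{-\kappa}\asymp n^{-4p/(2p+\kappa)},\qquad nh^\kappa\asymp n^{(2p-\kappa)/(2p+\kappa)}.\tag{3.1}$$

Let $\mathcal F_s$ be generated by $(Z,X,C,Y(0))$ and the transitions up to time $s$. Since the intensities are bounded,

$$P(\text{no transition in }(s,1]\mid\mathcal F_s)\gtrsim1.\tag{3.2}$$

By condition 1(i) and (ii), the $x$-marginal of $\mu$ therefore has a density $\asymp1$.

Set $\lambda=e^f$. This function varies by $O(h^{p\wedge1})$ on each cube. By Taylor's theorem, there are uniformly bounded vectors $\beta_Q$ such that $\lambda_h=\sum_Q\beta_Q^T\Phi_Q$ satisfies $\sup|\lambda-\lambda_h|\lesssim h^p$. Finally, set $N(Q)=\int\operatorname{ind}(X(t)\in Q)\,dN(t)$.

The first lemma is the point at which $\kappa$ replaces $d$.

**Lemma 3.1**

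*Take a fixed number $r$ of disjoint subsamples, each of size $\asymp n$. Let $V_{aQ}$ be the mean over subsample $a$ of $h^{-d}\xi_{aQ}$, where $\xi_{aQ}$ is a function of one subject's record satisfying*

$$|\xi_{1Q}|\lesssim T(Q)+N(Q),\qquad|\xi_{aQ}|\lesssim T(Q)\quad(a\ge2).$$

*Let $|c_Q|\lesssim1$ be constants. Then, for non-empty $A\subset\{1,\dots,r\}$,*

$$E\Big\{\sum_Qh^dc_Q\prod_{a\in A}(V_{aQ}-EV_{aQ})\Big\}^2\lesssim n^{-1}(nh^\kappa)^{1-\#A}.\tag{3.3}$$

*Moreover, $S=\sum_Qh^dc_Q\prod_{a=1}^rV_{aQ}$ satisfies $E|S|\lesssim1$ and $\operatorname{var}S\lesssim n^{-1}\{1+(nh^\kappa)^{-1}\}^{r-1}$.*

*Proof.* Given numbers $g_Q$, set $g=\sum_Q|g_Q|1_Q$. The martingale isometry and condition 1(ii) give, for every $a$,

$$E\Big(\sum_Qg_Q\xi_{aQ}\Big)^2\lesssim E\Big(\int g\,dt+\int g\,dN\Big)^2\lesssim E\int g^2dt\lesssim\sum_Qh^dg_Q^2 .$$

Let $a=\min A$. Condition on the other subsamples and take $g_Q=c_Q\prod_{b\in A\setminus\{a\}}(V_{bQ}-EV_{bQ})$. It follows that the left side of (3.3) is $\lesssim n^{-1}\sum_Qh^dEg_Q^2$. Each $b$ in the product is at least 2, so condition 2 gives

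$$\operatorname{var}V_{bQ}\lesssim n^{-1}h^{-2d}E\,T(Q)^2\lesssim(nh^\kappa)^{-1}.$$

Now (3.3) follows by independence. Since $E|V_{aQ}|\lesssim1$, we have $E|S|\lesssim1$. The variance bound follows on writing each factor as its mean plus a centred term and expanding. ∎

The next lemma provides a pilot estimate for every $p>0$. It uses the familiar device of maximizing the likelihood over a net; compare van de Geer (1995).

**Lemma 3.2**

*From $n_0$ subjects one can construct $\tilde\alpha=\tilde\theta^T\phi+\tilde f$, in the class described in condition 1(iv), such that $\|\tilde\alpha-\alpha\|$ and $|\tilde\theta-\theta|$ are $O_P(n_0^{-p/(2p+d)})$. The same holds for every possible transition out of $w$.*

*Proof.* Set $\epsilon=n_0^{-p/(2p+d)}$. The class contains a supremum-norm $\epsilon$-net with log-cardinality $\lesssim\epsilon^{-d/p}=n_0\epsilon^2$; see th. 2.7.1 of van der Vaart & Wellner (1996). Let $\tilde\alpha$ maximize the likelihood over this net. For one subject, set

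$$L(a)=\int(a-\alpha)\,dN-\int R(e^a-e^\alpha)\,dt,\qquad B(a)=\int R(e^{a/2}-e^{\alpha/2})^2dt.$$

Then $L(a)+B(a)=2L((a+\alpha)/2)$. Also $Ee^{L(\cdot)}\le1$, since $e^{L(\cdot)}$ is a likelihood ratio. The variable $B(a)$ is bounded, and $EB(a)\gtrsim\|a-\alpha\|^2$. Hence, by the Cauchy–Schwarz inequality,

$$Ee^{L(a)/4}\le\{Ee^{-B(a)/2}\}^{1/2}\le\exp(-c\|a-\alpha\|^2).$$

Let $a_0$ be a member of the net within $\epsilon$ of $\alpha$. The mean and variance of $\sum_iL_i(a_0)$ are $O(n_0\epsilon^2)$, and $n_0\epsilon^2\to\infty$. Thus, for a constant $c'$, we have $\sum_iL_i(\tilde\alpha)\ge-c'n_0\epsilon^2$ with probability tending to one. For each $a$ in the net, Markov's inequality gives

$$P\Big(\sum_iL_i(a)\ge-c'n_0\epsilon^2\Big)\le\exp(c'n_0\epsilon^2/4-cn_0\|a-\alpha\|^2).$$

Summing over those $a$ whose distance from $\alpha$ exceeds a large multiple of $\epsilon$, we get $\|\tilde\alpha-\alpha\|=O_P(\epsilon)$. The bound for $\tilde\theta$ follows from condition 1(iii). ∎

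**Lemma 3.3**

*Let $\tilde\theta$ be the pilot estimate with $n_0\ge\lfloor n/\log n\rfloor$. Let $\Psi:\mathbb R^q\to\mathbb R^q$ be a random smooth map such that*

(a) $\Psi(\theta)=O_P(r_n)$;

(b) *the smallest singular value of $\Psi'(\theta)$ exceeds a constant $c>0$ with probability tending uniformly to one;*

(c) *the supremum of the second derivatives of $\Psi$ over $|\vartheta|\le M+1$ is $O_P(1)$.*

*Let $\hat\theta_n$ minimize $|\Psi|$ over the closed ball of radius $1/\log n$ about $\tilde\theta$. Then*

$$\hat\theta_n-\theta=-\Psi'(\theta)^{-1}\Psi(\theta)+O_P(r_n^2)=O_P(r_n).$$

*Proof.* With probability tending to one, the map $\vartheta\mapsto\vartheta-\Psi'(\theta)^{-1}\Psi(\vartheta)$ has Lipschitz constant at most $1/2$ on the stated ball, and this ball contains the ball of radius $2|\Psi(\theta)|/c$ about $\theta$. The smaller ball is then mapped into itself. Hence $\Psi$ has exactly one zero in the larger ball, and it lies in the smaller one. Taylor's theorem completes the proof. ∎

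## 4. Proof of theorem 2.1

### 4.1. The estimate

We eliminate a polynomial approximation to $\lambda$ on each cube by means of a determinant with independent columns. For $m=1$ this yields an estimating function of the type of Mantel & Haenszel (1959). Undersmoothing on separate subsamples is used by Newey & Robins (2018). Determinants are used to remove the bias of least squares by Dereziński & Warmuth (2017).

Compute $\tilde\theta$ from $n_0=\lfloor n/\log n\rfloor$ subjects and set $\omega=\exp(\tilde\theta^T\phi)$. Divide the other subjects into $m+1$ subsamples of equal size, discarding at most $m$. Expectations are conditional on the pilot sample unless otherwise stated.

The matrix $G_Q=h^{-d}\mu(\omega\Phi_Q^{\otimes2})$ has eigenvalues $\asymp1$, so its determinant lies in a known compact subinterval of $(0,\infty)$. Form the empirical version of $G_Q$ in the pilot sample, truncate its determinant to this interval, and let $c_Q$ be the reciprocal of the result. Let $\gamma(x)=c_Q\det G_Q$ for $x\in Q$. Then $\gamma\asymp1$.

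Given $Q$ and $1\le l\le q$, set $\Gamma=(\Phi_Q^T,\phi_l1_Q)^T$. For each subject define the $(m+1)$-vectors

$$v_a=h^{-d}\int R\,\omega\,\Gamma\,\Phi_{Qa}\,dt\quad(1\le a\le m),\qquad v_{m+1}(\vartheta)=h^{-d}\int\omega\,\Gamma\,e^{-\vartheta^T\phi}\,dN .$$

Assign a different subsample to each $a$, and form the matrix whose $a$th column is the mean of $v_a$ over its subsample. Let $D_{Ql}(\vartheta)$ be the determinant of this matrix, averaged over the $m+1$ cyclic assignments. Set

$$\Psi_l(\vartheta)=\sum_Qh^dc_QD_{Ql}(\vartheta),$$

and define $\hat\theta_n$ as in lemma 3.3.

### 4.2. Rate of convergence

Let $\Pi$ be the orthogonal projection in $L_2(\omega\,d\mu)$ onto the span of all the functions $\Phi_{Qa}$. Set $\phi^\perp=\phi-\Pi\phi$, which is uniformly bounded. The Schur complement formula gives, pointwise in $(u,z,x)$,

$$\det(Ev_1,\dots,Ev_m,\Gamma)=(\det G_Q)\,\phi_l^\perp1_Q.\tag{4.1}$$

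Since the columns are independent, the expected determinant is the determinant of the expected columns. Therefore

$$E\Psi(\vartheta)=\mu\big(\gamma\,\omega\,\phi^\perp\lambda\,e^{(\theta-\vartheta)^T\phi}\big).$$

Now $\phi^\perp$ is orthogonal to $\gamma\lambda_h$, so $E\Psi(\theta)=O(h^p)$. It is also orthogonal to the product of $\Pi\phi$ with any function that is constant on each cube. Hence

$$-E\Psi'(\theta)=\mu\big(\gamma\,\omega\,\lambda\,(\phi^\perp)^{\otimes2}\big)+O(h^{p\wedge1}).\tag{4.2}$$

By condition 1(iii), the leading matrix has eigenvalues $\gtrsim1$.

On expanding the determinants, each entry of $\Psi(\theta)$ and $\Psi'(\theta)$ becomes a sum of boundedly many expressions of the form $S$ in lemma 3.1, with $r=m+1$. Its variance is thus $\lesssim n^{-1}\{1+(nh^\kappa)^{-1}\}^m$. If $p\ge\kappa/2$, this is $O(n^{-1})$ by (3.1). If $p\le1$, then $m=1$ and it is $O(r_n^2)$. This verifies (a) and (b) of lemma 3.3.

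The supremum in (c) is bounded by a multiple of a sum of expressions $S$ with $\xi_{1Q}=N(Q)$ and $\xi_{aQ}=T(Q)$ for $a\ge2$. These have bounded means, so (c) holds too. Hence $\hat\theta_n-\theta=O_P(r_n)$.

### 4.3. Efficiency

Let $p>\kappa/2$ and fix the distribution. By (3.1), $h^p=o(n^{-1/2})$ and $n_0h^\kappa\to\infty$.

In $\Psi(\theta)$, write each column as its mean plus a centred column and expand. The term with no centred column is $O(h^p)$. By (3.3), the terms with two or more centred columns are $o_P(n^{-1/2})$.

Consider the term in which only column $a\le m$ is centred, and denote that column by $v_a^\circ$. Observe that $Ev_{m+1}(\theta)=\sum_{b\le m}\beta_{Qb}Ev_b+O(h^p)$. By (3.3), the remainder contributes $O_P(h^pn^{-1/2})$ to $\Psi(\theta)$. Of the sum over $b$, only $b=a$ contributes, and it gives

$$-\beta_{Qa}\det(Ev_1,\dots,Ev_m,v_a^\circ).$$

Apply (4.1) to these terms and to the term in which only the last column is centred, and average over the cyclic assignments. We find that, up to $o_P(n^{-1/2})$, $\Psi(\theta)$ is the centred mean over all $m+1$ subsamples of

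$$\int\gamma\,\omega\,\phi^\perp\big(e^{-\theta^T\phi}dN-R\lambda_h\,dt\big).$$

Replacing $\lambda_h$ by $\lambda$ changes this centred mean by $O_P(h^pn^{-1/2})$. With $\omega_0=\exp(\theta^T\phi)$, the summand then becomes $\int\gamma(\omega/\omega_0)\phi^\perp d\bar N$, which has mean zero.

It remains to find the limit of the integrand. First, $\omega/\omega_0\to1$ uniformly, in probability.

Secondly, replacing $\omega$ by $\omega_0$ changes $G_Q$ and its empirical version by factors $1+o_P(1)$ in the ordering of symmetric matrices, uniformly in $Q$. After this replacement the empirical version is unbiased, and its entries have unconditional variances $\lesssim(n_0h^\kappa)^{-1}\to0$. Thus $\|\gamma-1\|\to0$ in probability.

Thirdly, let $\Pi_0$ be the projection with weight $\omega_0$. Then $\sup|\Pi\phi-\Pi_0\phi|\lesssim|\tilde\theta-\theta|$. Moreover, $\Pi_0\phi=\Pi_0\pi\to\pi$ in $L_2(\mu)$, since any square-integrable function of $x$ is approximated by its averages over cubes as $h\to0$.

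All three factors are bounded. Hence $\gamma(\omega/\omega_0)\phi^\perp\to\phi-\pi$ in $L_2(\mu)$, in probability. By the martingale isometry and $n_0=o(n)$,

$$\Psi(\theta)=\frac1n\sum_{i=1}^n\int(\phi-\pi)\,d\bar N_i+o_P(n^{-1/2}).$$

By (4.2), $-\Psi'(\theta)\to J$ in probability. The conclusion follows from lemma 3.3 and the central limit theorem. ∎

## 5. Proof of theorem 2.2

When $p<\kappa/2$, most cubes are visited by no subject, and products of more than two factors are too variable. We therefore let a single window of a single subject estimate the whole local polynomial.

### 5.1. The estimate

Divide the sample into a pilot sample and two further subsamples, each of size $\lfloor n/3\rfloor$. Apply lemma 3.2 to all possible transitions out of $w$. Then

$$\Delta^2:=\sum_{y'}\|\tilde\alpha_{wy'}-\alpha_{wy'}\|^2=O_P(n^{-2p/(2p+d)}).$$

By (3.1), $n^{-2p/(2p+d)}\asymp h^{p-p(d-\kappa)/(2p+d)}$. Since $\delta\lesssim h^{d-\kappa}$, it follows that

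$$\delta\Delta^2=O_P(h^p).\tag{5.1}$$

From now on we condition on the pilot sample.

For a subject in the first subsample, call $I=(s,s+\delta]$ *available* if $Y(s)=w$ and $C\ge s+\delta$. Call $(I,Q)$ *usable* if $I$ is available and resolves $Q$. Both events belong to $\mathcal F_s$. Let $K_Q$ be the number of windows $I$ for which $(I,Q)$ is usable.

In a window that resolves $Q$, the path spends time $\gtrsim\delta$ in $Q$. This gives the first of the bounds

$$\delta K_Q\lesssim T(Q),\qquad\delta\,EK_Q\gtrsim h^d.\tag{5.2}$$

The second follows from conditions 1(i) and 4 and (3.2).

A transition may interrupt a window. We correct for this by augmented inverse probability weighting, an idea of Robins & Rotnitzky (1992). On an available window, let a superscript $I$ indicate that a function is evaluated at the duration that would obtain if there were no transition in $(s,t)$. Set

$$\rho=\exp\alpha_{wy}^I,\qquad\rho_+=\sum_{y'}\exp\alpha_{wy'}^I,$$

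and define $\tilde\rho,\tilde\rho_+$ likewise from the pilot estimates. These functions on $I$ are $\mathcal F_s$-measurable. Let $R_I(t)$ indicate that there is no transition in $(s,t)$. Define an observable signed measure on $I$ by

$$N_I(dt)=\tilde\rho(t)\,dt+R_I(t)\exp\Big(\int_s^t\tilde\rho_+\Big)\{dN(t)-\tilde\rho(t)\,dt\}.$$

For a usable pair $(I,Q)$ and a signed measure $\nu$ on $I$, define a polynomial on $Q$ by

$$(P_{IQ}\nu)(x)=\Phi_Q(x)^T\Big(\int_I\Phi_Q(X(t))^{\otimes2}dt\Big)^{-1}\int_I\Phi_Q(X(t))\,\nu(dt).$$

Then $P_{IQ}(g(X)\,dt)=g$ on $Q$ for every polynomial $g$ of degree at most $k$. Also,

$$\sup|P_{IQ}\nu|\lesssim\delta^{-1}|\nu|\{t\in I:X(t)\in Q\},\tag{5.3}$$

and the same bound holds for the coefficients of $P_{IQ}\nu$ in the basis $\Phi_Q$. Set

$$\pi_{IQ}=P_{IQ}(\phi^I dt),\qquad\Lambda_{IQ,\vartheta}=P_{IQ}\big(e^{-\vartheta^T\phi^I}N_I\big),$$

where the first is defined coordinatewise.

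Let $\Psi(\vartheta)$ be the mean, over subjects $i$ in the first subsample and $j$ in the second, of

$$\delta h^{-d}\sum_{(I,Q)\text{ usable for }i}\ \int1_Q(X_j)\{\phi(U_j,Z_j)-\pi_{IQ}(X_j)\}\big\{e^{-\vartheta^T\phi(U_j,Z_j)}dN_j-R_j\Lambda_{IQ,\vartheta}(X_j)\,dt\big\}.$$

Here $\pi_{IQ}$ and $\Lambda_{IQ,\vartheta}$ are computed from subject $i$. Define $\hat\theta_n$ as in lemma 3.3.

### 5.2. Bias

**Lemma 5.1**

*On an available window, $E\{N_I(dt)\mid\mathcal F_s\}=\{\rho(t)+b_I(t)\}\,dt$, where*

$$E\sum_{I\text{ available}}\int_I|b_I|\,dt\lesssim\delta\Delta^2 .$$

*Proof.* Since $E\{R_I(t)\mid\mathcal F_s\}=\exp(-\int_s^t\rho_+)$, we have

$$b_I(t)=\{\rho(t)-\tilde\rho(t)\}\Big[\exp\Big\{\int_s^t(\tilde\rho_+-\rho_+)\Big\}-1\Big].$$

By boundedness and the Cauchy–Schwarz inequality,

$$\int_I|b_I|\lesssim\int_I|\rho-\tilde\rho|\int_I|\rho_+-\tilde\rho_+|\lesssim\delta\int_I\sum_{y'}(\tilde\alpha^I_{wy'}-\alpha^I_{wy'})^2dt.$$

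By (3.2), inserting $R_I(t)$ in the last integral reduces its conditional expectation by at most a constant factor. When $R_I(t)=1$, we have $R(t)=1$ and the superscript $I$ can be dropped. Summing over windows gives the result. ∎

Taking the expectation over subject $j$, we get

$$E\Psi(\vartheta)=\delta h^{-d}E\sum_{(I,Q)\text{ usable}}\mu\Big(1_Q(\phi-\pi_{IQ})\big\{\lambda e^{(\theta-\vartheta)^T\phi}-\Lambda_{IQ,\vartheta}\big\}\Big).$$

The polynomial $\pi_{IQ}$ is bounded and $\mathcal F_s$-measurable. We may therefore replace $N_I$ in $\Lambda_{IQ,\vartheta}$ by its conditional mean. By (5.3), lemma 5.1 and $\mu(1_Q)\lesssim h^d$, the terms involving $b_I$ contribute $O(\delta\Delta^2)$ to both $E\Psi(\theta)$ and $E\Psi'(\theta)$. What remains of $\Lambda_{IQ,\vartheta}$ is

$$P_{IQ}\big(\lambda(X)e^{(\theta-\vartheta)^T\phi^I}dt\big).$$

At $\vartheta=\theta$ this equals $\lambda+O(h^p)$ on $Q$, by (5.3) and the reproduction of polynomials. Its gradient there is $-\lambda\pi_{IQ}+O(h^{p\wedge1})$. Since $\delta\sum_QK_Q\lesssim1$ by (5.2), we obtain

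$$E\Psi(\theta)=O(h^p+\delta\Delta^2),\tag{5.4}$$

$$-E\Psi'(\theta)=\delta h^{-d}E\sum_{(I,Q)\text{ usable}}\mu\big(1_Q\lambda(\phi-\pi_{IQ})^{\otimes2}\big)+O(h^{p\wedge1}+\delta\Delta^2).\tag{5.5}$$

Let $\bar\phi$ be the conditional mean of $\phi$ given $x$ under $\mu$. Since $\pi_{IQ}$ is a function of $x$,

$$\mu\big(1_Q\{b^T(\phi-\pi_{IQ})\}^2\big)\ge\mu\big(1_Q\{b^T(\phi-\bar\phi)\}^2\big),\qquad b\in\mathbb R^q.$$

By (5.2) and condition 1(iii), the quadratic form of the leading matrix in (5.5) is therefore $\gtrsim\|b^T(\phi-\bar\phi)\|^2\gtrsim|b|^2$.

### 5.3. Variance

Expand $\pi_{IQ}$ and $\Lambda_{IQ,\vartheta}$ in the basis $\Phi_Q$. Each entry of $\Psi$ and of its first two derivatives becomes a sum of boundedly many expressions $S$ as in lemma 3.1, with $r=2$. The factor $\delta$ and the sum over windows are assigned to subject $i$. There are two kinds of term.

In a term containing $dN_j$, the factor from subject $i$ is $\lesssim\delta K_Q\lesssim T(Q)$, and the factor from subject $j$ is $\lesssim N(Q)$. In a term containing $R_j\,dt$, the factor from subject $i$ is $\lesssim T(Q)+N(Q)$ by (5.3), and the factor from subject $j$ is $\lesssim T(Q)$.

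These bounds are uniform over $|\vartheta|\le M+1$. Lemma 3.1 thus gives (c) of lemma 3.3. It also shows that the entries of $\Psi(\theta)$ and $\Psi'(\theta)$ have variances $\lesssim n^{-1}+n^{-2}h^{-\kappa}\lesssim r_n^2$. Together with (5.1), (5.4) and (5.5), this gives (a) and (b). The theorem follows from lemma 3.3. ∎

## 6. Proof of theorem 2.3

As in Robins *et al.* (2009), we compare two mixtures indexed by random signs. Here the comparison is made by a coupling, so no mixture likelihood has to be computed.

### 6.1. The distributions

Let $\chi\ge0$ be an infinitely differentiable function supported in $(-1,1)^d$ whose integer translates sum to one. For $1/h$ a positive integer, set $\chi_j(x)=\chi(x/h-j)$, $j\in\{0,\dots,1/h\}^d$. On $\mathcal X$ we have $\sum_j\chi_j=1$. At most $2^d$ terms are non-zero at any point, so $\sum_j\chi_j^2\ge2^{-d}$.

Let $0<\epsilon\le c_0h^p$, where $c_0\le1$ is a small constant. Given a sign $\sigma$ and an array of signs $s=(s_j)$, define a distribution $P_{\sigma,s}$ for one subject as follows. Let $X$ have the prescribed law, and set $Y(0)=w$ and $C=1$. Draw fair signs $\zeta_j$, independently of each other and of $X$, and set

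$$Z(t)=\tfrac12\sum_j(s_j+\zeta_j)\chi_j(X(t)).$$

Take $\theta=(\sigma\epsilon,0,\dots,0)^T$ and $f=-\sigma\epsilon\sum_js_j\chi_j$, and let all other finite log-intensities vanish. The log-intensity from $w$ to $y$ at time $t$ is then

$$\tfrac12\sigma\epsilon\sum_j(\zeta_j-s_j)\chi_j(X(t)).\tag{6.1}$$

Conditions 1(i) and (ii) are clear, and (iv) holds if $c_0$ is small. To verify (iii), note that given the covariates there is no transition with probability at least $e^{-eK}$, and that $U(t)=t$ on this event. Averaging over $\zeta$, we get

$$\|b_1z+b_2^T\psi-g\|^2\ge e^{-eK}\Big[2^{-d-2}b_1^2+E\int_0^1\{b_2^T\psi(t)-g_1(X(t))\}^2dt\Big],$$

where $g_1=g-\frac12b_1\sum_js_j\chi_j$. By (2.1), $P_{\sigma,s}\in\mathcal P$ once $M$ exceeds a constant that does not depend on $h$, $\epsilon$, $\sigma$ or $s$.

### 6.2. The coupling

Let $\bar P_\sigma$ be the average of the product measures $P_{\sigma,s}^n$ over all $s$. It is generated by the paths $X_1,\dots,X_n$, the independent fair signs $s_j$ and $\zeta_{ij}$, and then the event histories.

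Say that subject $i$ *touches* $j$ if $\chi_j(X_i(t))>0$ for some $t$. Call $j$ *shared* if at least two subjects touch it. For every $j$ touched by exactly one subject $i$, interchange $s_j$ and $\zeta_{ij}$. Denote the resulting signs by $(s',\zeta')$. This operation has three properties.

First, given the paths, it permutes independent fair signs. Hence $\bar P_-$ may be generated from $(s',\zeta')$, while $\bar P_+$ is generated from $(s,\zeta)$.

Secondly, it leaves every $Z_i$ unchanged. Indeed, $s_j+\zeta_{ij}$ is preserved whenever $i$ touches $j$.

Thirdly, it reverses the sign of $\zeta_{ij}-s_j$ whenever $i$ alone touches $j$. By (6.1), the log-intensities of subject $i$ under $(+,s,\zeta)$ and $(-,s',\zeta')$ therefore differ at time $t$ by at most $2\epsilon A_i(t)$, where

$$A_i(t)=\sum_{j\text{ shared}}\chi_j(X_i(t))\in[0,1].$$

Condition on the paths and on $(s,\zeta)$. The covariates in the two constructions then coincide. If $a$ and $a'$ are the two log-intensities of a subject, the Kullback–Leibler divergence between its event histories is

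$$E\int R\{e^a(a-a')-e^a+e^{a'}\}\,dt\lesssim\int_0^1(a-a')^2dt.$$

The divergence adds over subjects and does not increase when the signs are discarded. Consequently,

$$\mathrm{KL}(\bar P_+,\bar P_-)\lesssim n\epsilon^2\,E\int_0^1A_1(t)\,dt.\tag{6.2}$$

The support of $\chi_j$ meets a bounded number of cubes. By condition 3, the probability that one of the subjects $2,\dots,n$ touches $j$ is $\lesssim nh^\kappa$. These subjects are independent of $X_1$, so $EA_1(t)\lesssim nh^\kappa$.

Take $h$ as in (3.1) and $\epsilon=c_0h^p$. Then the right side of (6.2) is $\lesssim c_0^2n^2h^{2p+\kappa}\lesssim c_0^2$. Alternatively, take $h=1$ and $\epsilon=c_0n^{-1/2}$. Then the same bound follows from $A_1\le1$, without condition 3.

In either case, for small $c_0$, Pinsker's inequality shows that the total variation distance between $\bar P_+$ and $\bar P_-$ is at most $1/2$. The first coordinate of $\theta$ is $\epsilon$ under one mixture and $-\epsilon$ under the other. Hence every estimate errs by at least $\epsilon$ with probability at least $1/4$ under some $P_{\sigma,s}^n$. The larger of the two values of $\epsilon$ is $\gtrsim r_n$. ∎

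## Appendix

*Proof of proposition 2.1.* Constants here depend only on $d,k,H$ and $\kappa$. Regard $V(t)=V_0+W(t)$ as a point of the torus $(\mathbb R/2\mathbb Z)^d$. For each $s$, $V(s)$ is uniform and independent of $W$. The map from $V(t)$ to $X(t)$ does not increase distances and is the identity on $[0,1]^d$. Under it, the preimage of $Q$ has volume $(2h)^d$.

*Condition 2.* Given $V(s)$, the density of $V(t)$ is a wrapped normal density and is $\lesssim|t-s|^{-Hd}$. Therefore

$$P(X(s)\in Q,\ X(t)\in Q)\lesssim h^d\min\{1,(h|t-s|^{-H})^d\}.\tag{A.1}$$

If $Hd>1$, the integral of the right side over $t$ is $\lesssim h^{d+1/H}=h^{2d-\kappa}$, uniformly in $s$. If $Hd\le1$ and $0<\kappa\le d$, bound the minimum by $(h|t-s|^{-H})^{d-\kappa}$. This is integrable because $H(d-\kappa)<1$. In both cases condition 2 follows on integrating over $s$.

*Condition 3.* Let $Hd>1$ and $\delta=1/\lceil h^{-1/H}\rceil$. Then $\delta\le h^{d-\kappa}$ and $a=\delta^H/h\in[1/2,1]$. For a window $(s,s+\delta]$, the process

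$$W^*(t)=\delta^{-H}\{W(s+\delta t)-W(s)\},\qquad0\le t\le1,$$

is a copy of $W$ and is independent of $V(s)$. The path can visit $Q$ during $[s,s+\delta]$ only if $X(s)$ is within $h\sup|W^*|$ of $Q$. Since $\sup|W^*|$ has moments of all orders, this has probability $\lesssim h^d$. Summing over the $1/\delta$ windows gives condition 3.

*Condition 4.* Suppose in addition that $H<1$. For distinct positive $t_1,\dots,t_m$, the vector $(W^*(t_1),\dots,W^*(t_m))$ has a density. The determinant of $(\Phi(x_1),\dots,\Phi(x_m))$ is a non-zero polynomial in $x_1,\dots,x_m$, so it is almost surely non-zero at this vector. Hence, almost surely, no non-zero polynomial of degree at most $k$ vanishes on the whole path of $W^*$.

By continuity of the path, the matrix

$$\int_0^1\Phi(v+aW^*(t))^{\otimes2}dt$$

is then positive definite for all $v\in[1/4,3/4]^d$ and $a\in[1/2,1]$. By compactness, its smallest eigenvalue has a positive minimum over these $v$ and $a$.

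A centred Gaussian measure on $C([0,1];\mathbb R^d)$ gives positive mass to every ball about zero. Thus there is an $\eta>0$ such that, with probability at least $\eta$, the above minimum exceeds $\eta$ and $\sup|W^*|<1/4$. Independently, with probability $(h/4)^d$, $V(s)$ lies in the cube of side $h/2$ concentric with $Q$. When both events occur, the path remains in $Q$ throughout the window, and the window resolves $Q$ provided $M\ge1/\eta$. The expected number of resolving windows is therefore at least $\eta(h/4)^d/\delta$. ∎

*Proof for the example.* Let $Hd>1$. The mean occupation measure of $(t,X(t))$ is uniform on $[0,1]^{d+1}$. A cube of side $h$ has the form $A\times Q$, where $A$ is a time interval of length $h$. Integrating (A.1) over $s,t\in A$ gives $E\,T(A\times Q)^2\lesssim h^{d+1+1/H}$. The interval $A$ meets $O(h/\delta)$ windows, so $A\times Q$ is visited with probability $\lesssim h^{d+1-1/H}$. These are conditions 2 and 3 in dimension $d+1$, with $\kappa=d+1-1/H$. ∎
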